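# A Polynomial-Size Linear Program for Minimizing Expected Peak Costs Without Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs whose cost is the expected maximum of $T$ affine functions of independent random variables, with coefficients that are affine in the decision. For every fixed $\varepsilon>0$, we construct deterministically a linear program of polynomial size that bounds this cost from above for all decisions at once. The excess is at most $\varepsilon$ times the expected maximum of the centered terms in two cases: the variables are Gaussian, or they are given as finite tables and take both extreme values with probability at least a fixed constant. When the terms have nonnegative means, this gives a deterministic polynomial-time approximation scheme (PTAS) for the minimization problem. For arbitrary tabulated variables, the excess is at most $\varepsilon$ times the sum of a Gaussian width and $\ln T$ times the largest jump. For electric vehicle charging with Poisson arrivals and unlimited chargers, we obtain a deterministic PTAS whenever the optimal expected peak is at least a fixed multiple of $\ln T$ times the per-vehicle charging limit. The degree of the polynomial grows very quickly with $1/\varepsilon$, so the results are theoretical.

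*Key words:* stochastic programming, demand charge, scenario generation, derandomization, approximation scheme

## 1. Introduction

Many operating costs depend on the largest of several uncertain quantities. A leading example is the demand charge, which bills an electric vehicle (EV) charging station for its highest per-period load. Chen, He, and Zhou (2024) study how to schedule charging under this tariff. The difficult term in their objective has the form

$$F(\boldsymbol a,\boldsymbol b)=\mathbb E\max_{t\in[T]}\,(b_t+\boldsymbol a_t\cdot\boldsymbol\xi),\tag{1}$$

where $\boldsymbol\xi$ has independent centered components and $(\boldsymbol a,\boldsymbol b)$ is affine in the decision.

They bound (1) through moment-generating functions and obtain an exponential cone program (ECP), which they also propose for more general two-stage programs. The ECP is deterministic, convex, and of polynomial size, but more computation does not reduce its error. Sample average approximation (SAA) reaches any accuracy, but its answer is random and its guarantee can fail. We ask whether a deterministic convex program of polynomial size can reach any fixed accuracy. Our contributions are as follows.

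- We construct a linear program (LP) from the distributions alone, before the coefficients are known. Its scenarios come in groups, and each group may shift the intercepts, provided that the shifts average to zero. For bounded variables given as tables, its error is an arbitrarily small fixed fraction of the Bernstein chaining bound (§4).
- We obtain error at most $\varepsilon F(\boldsymbol a,\boldsymbol 0)$ for Gaussian variables, and for tabulated variables whose extreme values have probability at least a fixed constant (§5). The key step shows that one part of the coefficients can be charged its worst case at almost no loss, while the other part has small Gaussian width.
- We apply the LP to EV charging with unlimited chargers and arbitrary Poisson rates. The guarantee is additive in general. It is multiplicative when the expected peak is at least of order $\ln T$ vehicles (§6).

We review related work in §2, state the main theorem in §3, and conclude in §7. Proofs omitted from the text are in the Appendix.

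## 2. Literature Review

Our paper contributes to the literature on deterministic approximations of stochastic programs. Moment-generating functions yield convex upper bounds in Nemirovski and Shapiro (2006), See and Sim (2010), and Chen, He, and Zhou (2024). None of these has an adjustable accuracy. SAA has one, with high probability (Shapiro and Nemirovski 2005).

The closest result is the deterministic PTAS of Meka (2015) for *evaluating* the expected supremum of a centered Gaussian process, which improves the constant factor of Ding, Lee, and Peres (2012). Its projection depends on the coefficients, so it provides no convex function to minimize. Using the oblivious projections of Kane, Meka, and Nelson (2011) instead costs a factor $T^{O(\log\log T)}$. For Bernoulli variables, the generator of O'Donnell, Servedio, and Tan (2022) gives scenario sets of quasipolynomial size. We know of no earlier deterministic PTAS for *minimizing* (1), even with Gaussian variables.

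Our proofs borrow several ideas.

- Hashing into blocks with limited independence comes from Meka and Zuckerman (2013), and concentration along expander walks from Gillman (1998).
- The interpolation follows Guerra and Toninelli (2002) and Franz and Leone (2003).
- Replacing the maximum over a cluster by its mean appears in De et al. (2024).
- Fixing the law of the maximizing index goes back to Fernique. We use it with the tensorization argument of Liu (2025), as presented by van Handel (2025).
- The constant-factor form of our decomposition is the theorem of Bednorz and Latała (2014); see also Liu and Zadik (2026). We sharpen it using a theorem of Pham (2025), which builds on Park and Pham (2024).

**Notation.** For a vector $\boldsymbol x$, $\max(\boldsymbol x)$ is its largest entry. The matrix $\boldsymbol a$ has rows $\boldsymbol a_t$, and $\boldsymbol Z$ is a standard Gaussian vector. In the main text, $C$ denotes universal constants. We write $R_\alpha(X)=\alpha^{-1}\ln\mathbb Ee^{\alpha X}$ and $R_0=\mathbb E$. This quantity is nondecreasing in $\alpha$. For $\alpha>0$, Cauchy–Schwarz gives

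$$R_\alpha(X+Y)\le R_{2\alpha}(X)+R_{2\alpha}(Y),\qquad R_{-\alpha}(X-Y)\ge R_{-2\alpha}(X)-R_{2\alpha}(Y).\tag{2}$$

## 3. A Stochastic Programming Model with Peak Costs

**Uncertainty.** Let $T\ge2$, and let $M=2^{k_*}$ be the least power of two with $M\ge\max\{2,\log_2T\}$. The independent centered variables $\xi_1,\dots,\xi_n\in[-1,1]$ are *tabulated* if $\xi_i=\varphi_i(U_i)$. Here $\varphi_i$ is a table of rationals and $U_i$ is uniform on $\mathbb F_q$, with $q\ge\max\{n,M\}$ a power of two. Let $\sigma_i^2=\mathbb E\xi_i^2$.

**Error scales.** Let $W(\boldsymbol a)=F(\boldsymbol a,\boldsymbol 0)$ and $B(\boldsymbol a)=\max_{t,i}|a_{ti}|$. Define the Gaussian widths

$$g(\boldsymbol a)=\mathbb E\max_t\boldsymbol a_t\cdot\boldsymbol Z,\qquad g_\sigma(\boldsymbol a)=\mathbb E\max_t\sum_ia_{ti}\sigma_iZ_i.$$

**Theorem 1.** *Fix $\varepsilon,p_0\in(0,1)$. In each case below, a deterministic polynomial-time algorithm constructs a minimization LP that is jointly linear in its own variables and $(\boldsymbol a,\boldsymbol b)$. Its value $U$ satisfies*

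$$F(\boldsymbol a,\boldsymbol b)\le U(\boldsymbol a,\boldsymbol b)\le F(\boldsymbol a,\boldsymbol b)+\varepsilon\,\mathrm{Err}(\boldsymbol a)\qquad\text{for all }(\boldsymbol a,\boldsymbol b).$$

1. *For standard Gaussian variables, $\mathrm{Err}=W$ and the size is $(nT)^{c(\varepsilon)}$.*
2. *For tabulated variables that each take their largest and their smallest value with probability at least $p_0$, $\mathrm{Err}=W$ and the size is $(qT)^{c(\varepsilon,p_0)}$.*
3. *For arbitrary tabulated variables, $\mathrm{Err}=g_\sigma+B\ln T$ and the size is $(qT)^{c(\varepsilon)}$.*

**Decisions.** Consider minimizing $\boldsymbol c\cdot\boldsymbol x+F(\boldsymbol a(\boldsymbol x),\boldsymbol b(\boldsymbol x))$ over a polytope, with $\boldsymbol a$ and $\boldsymbol b$ affine. Replacing $F$ by $U$ gives one LP. Its solution is within $\varepsilon\,\mathrm{Err}(\boldsymbol a(\boldsymbol x^*))$ of optimal, where $\boldsymbol x^*$ is a true optimizer. Since $F\ge W$ when $\boldsymbol b\ge\boldsymbol 0$, we obtain the following.

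**Corollary 1.** *In cases 1 and 2, the minimization problem has a deterministic PTAS if $\boldsymbol b(\boldsymbol x)\ge\boldsymbol 0$ and $\boldsymbol c\cdot\boldsymbol x\ge0$ on the polytope.*

## 4. Grouped Scenario Approximations

Throughout this section, the variables are tabulated.

### 4.1. The Linear Program

The construction has three parameters that depend only on the accuracy: an even integer $r$, a pool size $P$, and $\lambda>0$.

Identify $[n]$ with a subset of $\mathbb F_q$. A *seed* is a polynomial $\omega$ over $\mathbb F_q$ of degree less than $r$. For a uniform seed, the variables $\varphi_i(\omega(i))$ have the correct marginals and are $r$-wise independent. A *pool* is a list of $P$ seeds.

The number of pools is a perfect square. A power of the Margulis–Gabber–Galil graph therefore gives an explicit regular graph on the pools whose nontrivial normalized eigenvalues are at most $\lambda$ in modulus. Its degree depends only on $\lambda$ (Hoory, Linial, and Wigderson 2006, §8).

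A *group* $G$ consists of two objects:

- a map $h:[n]\to[M]$, given by the first $k_*$ bits of an affine function on $\mathbb F_q$;
- a walk through $M$ pools in this graph.

For a uniform group, $h$ is pairwise independent and each pool is uniform.

Within a group, choose one seed $\omega_j$ uniformly from the $j$th pool, independently over $j$. Give variable $i$ the value $\varphi_i(\omega_{h(i)}(i))$ and subtract its mean within the group. Call the resulting vector $\boldsymbol\xi^G$, and let $F_G$ be (1) with $\boldsymbol\xi^G$ in place of $\boldsymbol\xi$. Define

$$\Phi(\boldsymbol a,\boldsymbol b)=\min\big\{\mathbb E_G\,F_G(\boldsymbol a,\boldsymbol b+\boldsymbol u^G)\ :\ \mathbb E_G\,\boldsymbol u^G=\boldsymbol 0\big\}.\tag{3}$$

Each group has $P^M$ scenarios, and $M\le2\log_2T$. Thus (3) is an LP of size $(qT)^{O(1)}$.

**Remark 1.** A group may badly distort some rows of $\boldsymbol a$, and an ordinary maximum would select exactly those rows. With the shifts $\boldsymbol u^G$, each row only has to be accurate on average over groups.

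### 4.2. Performance Guarantee

Let $\|\boldsymbol y\|_\sigma^2=\sum_i\sigma_i^2y_i^2$. Consider nested partitions $\mathcal A_0,\dots,\mathcal A_{k_*}$ of $[T]$, running from one cell to singletons, with $|\mathcal A_k|\le2^{2^k}$. Let $A_k(t)$ be the cell of level $k$ containing $t$. Measuring diameters among the rows of $\boldsymbol a$, set

$$\rho_A=2^{-k/2}\operatorname{diam}_\sigma(A)+\operatorname{diam}_\infty(A)\quad(A\in\mathcal A_k),\qquad \Gamma(\boldsymbol a)=\min_{(\mathcal A_k)}\max_t\sum_{k<k_*}2^k\rho_{A_k(t)}.$$

Intersecting two sequences of partitions gives $\Gamma\le C(\gamma_2+\gamma_1)$, where these are Talagrand's functionals for $\|\cdot\|_\sigma$ and $\|\cdot\|_\infty$. The majorizing measure theorem states that $\gamma_2\le Cg_\sigma$ (Talagrand 2021, Chapter 2). Hence

$$\Gamma\le C(g_\sigma+B\ln T).\tag{4}$$

Also, for each $K\ge1$ there is a matrix $\boldsymbol a^\circ$ with

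$$\max_t\|\boldsymbol a_t-\boldsymbol a_t^\circ\|_1\le Cg(\boldsymbol a)/K,\qquad\Gamma(\boldsymbol a^\circ)\le CKg(\boldsymbol a).\tag{5}$$

**Proposition 1.** *For every $\varepsilon>0$, one can choose $r,P,\lambda$ so that $|\Phi-F|\le\varepsilon\min\{\Gamma(\boldsymbol a),g(\boldsymbol a)\}$ for all $(\boldsymbol a,\boldsymbol b)$.*

The proof uses two lemmas. The first treats a single scale.

**Lemma 1.** *For every $\delta>0$, one can choose $r,P,\lambda$ with the following property. Let $1\le N\le M$, and let $\boldsymbol y$ have at most $2^N$ rows, with $\|\boldsymbol y_t\|_\infty\le1$ and $\|\boldsymbol y_t\|_\sigma^2\le N$. There are vectors $\boldsymbol e^G\ge\boldsymbol 0$ with $\mathbb E_Ge^G_t\le\delta N$ such that, for all $\boldsymbol b$ and $0<\alpha\le1/4$,*

$$R_\alpha(\max(\boldsymbol b-\boldsymbol e^G+\boldsymbol y\boldsymbol\xi^G))\le R_{4\alpha}(\max(\boldsymbol b+\boldsymbol y\boldsymbol\xi)),$$
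$$R_{-\alpha}(\max(\boldsymbol b+\boldsymbol e^G+\boldsymbol y\boldsymbol\xi^G))\ge R_{-4\alpha}(\max(\boldsymbol b+\boldsymbol y\boldsymbol\xi)).$$

To combine scales, fix optimal partitions and a representative row $\boldsymbol a_A$ in each cell. Fix an integer $p$ and a shift $\varsigma\in[p]$. A level is *selected* if it is $0$, $k_*$, or congruent to $\varsigma$ modulo $p$. Selected levels other than $0$ and $k_*$ are *interior*.

Let $A$ be a cell at a selected level $k<k_*$. Its *children* $A'$ are its subcells at the next selected level $k'\le k+p$. Writing $A_l$ for the level-$l$ cell containing $A'$, put

$$\boldsymbol y_{A'}=\frac{\boldsymbol a_{A'}-\boldsymbol a_A}{\rho_A},\qquad c_{A'}=\sum_{l=k}^{k'-1}2^l\frac{\rho_{A_l}}{\rho_A}.$$

Cells with $\rho_A=0$ have zero increments and contribute no error below.

**Lemma 2.** *If $0<\alpha\le1/32$ and $64p\alpha^2\le1$, then for all $\boldsymbol b$ indexed by the children of $A$,*

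$$R_\alpha(\max(\boldsymbol b-192\alpha\boldsymbol c+\boldsymbol y\boldsymbol\xi))\le\mathbb E\max(\boldsymbol b+\boldsymbol y\boldsymbol\xi)\le R_{-\alpha}(\max(\boldsymbol b+192\alpha\boldsymbol c+\boldsymbol y\boldsymbol\xi)).$$

*Proof of Proposition 1.* Take $p$ large, $\alpha=p^{-2/3}$, and $\delta=2^{-p}\alpha$. We suppress the argument $\boldsymbol a$. Define recursively

$$m_{\{t\}}=b_t,\qquad m_A=\mathbb E\max_{A'}\big(m_{A'}+(\boldsymbol a_{A'}-\boldsymbol a_A)\cdot\boldsymbol\xi\big),$$

and let $m(\boldsymbol b)$ be the value at the root.

Let $\boldsymbol X$ be either $\boldsymbol\xi$ or $\boldsymbol\xi^G$, with corresponding function $F_X$. In the first case, put $e_{A'}=192\alpha\rho_Ac_{A'}$. In the second, put $e_{A'}=\rho_A(768\alpha c_{A'}+e^G_{A'})$, using Lemma 1 with $N=2^{k'}$. By the two lemmas, the variables $H_A^\pm=\max_{A'}(m_{A'}\pm e_{A'}+(\boldsymbol a_{A'}-\boldsymbol a_A)\cdot\boldsymbol X)$ satisfy

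$$R_{\alpha/\rho_A}(H_A^-)\le m_A\le R_{-\alpha/\rho_A}(H_A^+).\tag{6}$$

Let $\Theta$ be the maximum of $(\alpha(H_A^--m_A)/\rho_A-2^{k+1})_+$ over interior cells, where $k$ is the level of $A$. By (6), $\mathbb Ee^\Theta\le1+\sum_{k\ge1}2^{2^k}e^{-2^{k+1}}\le2$, so $\mathbb E\Theta\le1$. Telescoping along the path to $t$ gives

$$b_t+(\boldsymbol a_t-\boldsymbol a_{\rm root})\cdot\boldsymbol X-\sum_{A'\ni t}e_{A'}\le H^-_{\rm root}+\sum_{\text{interior }A\ni t}\frac{\rho_A(2^{k+1}+\Theta)}{\alpha}.$$

We have $\mathbb EH^-_{\rm root}\le m(\boldsymbol b)$, $\mathbb E\boldsymbol X=\boldsymbol 0$, and $\rho_A\le2^{-k}\Gamma$. Therefore the vector

$$\mathcal E_t=\sum_{A'\ni t}e_{A'}+\sum_{\text{interior }A\ni t}\frac{2^{k+1}\rho_A}{\alpha}+\frac{2^{1-\varsigma}\Gamma}{\alpha}$$

satisfies the left inequality in

$$F_X(\boldsymbol b-\boldsymbol{\mathcal E})\le m(\boldsymbol b)\le F_X(\boldsymbol b+\boldsymbol{\mathcal E}).\tag{7}$$

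The right inequality follows in the same way, along the path that always moves to a child attaining $H_A^+$.

The vector $\boldsymbol{\mathcal E}$ does not depend on $\boldsymbol b$. Each level is interior for at most one shift. So the average of $\mathcal E_t$ over $G$ and $\varsigma$ is at most $C(\alpha+1/(p\alpha))\Gamma\le Cp^{-1/3}\Gamma$.

Combine (7) for the two choices of $\boldsymbol X$, and average over $\varsigma$ using convexity in $\boldsymbol b$. This gives vectors $\boldsymbol d^G$, whose mean $\bar{\boldsymbol d}$ has entries at most $Cp^{-1/3}\Gamma$, such that

$$F_G(\boldsymbol b-\boldsymbol d^G)\le F(\boldsymbol b),\qquad F(\boldsymbol b-\boldsymbol d^G)\le F_G(\boldsymbol b)\qquad\text{for all }\boldsymbol b.$$

Choosing $\boldsymbol u^G=\bar{\boldsymbol d}-\boldsymbol d^G$ shows that $\Phi\le F+\max(\bar{\boldsymbol d})$. For any feasible shifts, convexity gives

$$\mathbb E_GF_G(\boldsymbol b+\boldsymbol u^G)\ge\mathbb E_GF(\boldsymbol b+\boldsymbol u^G-\boldsymbol d^G)\ge F(\boldsymbol b)-\max(\bar{\boldsymbol d}).$$

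This proves the bound with $\Gamma$.

Replacing $\boldsymbol a$ by $\boldsymbol a^\circ$ changes $F$ and $\Phi$ by at most $Cg/K$. Choosing $K$ and then $p$ large proves the bound with $g$. □

## 5. Relative Error from Support Information

For Bernoulli variables, $g$ can exceed $W$ by an unbounded factor. As in the capacitated ECP of Chen, He, and Zhou (2024), we split the coefficients and treat one part using the support. Assume case 2 of Theorem 1, scaled so that $\max|\xi_i|=1$. Let

$$S(\boldsymbol z)_t=\sum_i\max\{z_{ti}\max\xi_i,\ z_{ti}\min\xi_i\}.$$

Then $F(\boldsymbol a,\boldsymbol b)\le F(\boldsymbol a',\boldsymbol b+S(\boldsymbol a-\boldsymbol a'))$ for every $\boldsymbol a'$. We show that this is nearly tight for some $\boldsymbol a'$ of small Gaussian width.

**Proposition 2.** *For all $\varepsilon,p_0$ there is $L$ such that every $(\boldsymbol a,\boldsymbol b)$ admits $\boldsymbol a'$ with*

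$$g(\boldsymbol a')\le LW(\boldsymbol a),\qquad F(\boldsymbol a',\boldsymbol b+S(\boldsymbol a-\boldsymbol a'))\le F(\boldsymbol a,\boldsymbol b)+\varepsilon W(\boldsymbol a).$$

For a law $\mu$ on $[T]$, let $W(\boldsymbol a;\mu)$ be the maximum of $\mathbb E\,\boldsymbol a_\tau\cdot\boldsymbol\xi$ over couplings of $\boldsymbol\xi$ with $\tau\sim\mu$. Define $g(\boldsymbol a;\mu)$ likewise with $\boldsymbol Z$. Transport duality gives

$$W(\boldsymbol a;\mu)=\inf_{\boldsymbol b}\{F(\boldsymbol a,\boldsymbol b)-\mu\cdot\boldsymbol b\},\qquad F(\boldsymbol a,\boldsymbol b)=\max_\mu\{\mu\cdot\boldsymbol b+W(\boldsymbol a;\mu)\}.\tag{8}$$

The same identities hold with any integrable random vector in place of $\boldsymbol a\boldsymbol\xi$. The infimum is attained when $\mu$ has full support.

**Lemma 3.** *For all $\varepsilon>0$, $m\ge1$, and $\nu\in(0,1/2]$, there is $\kappa>0$ with the following property. Let $\tau\sim\mu$ with $\mu$ rational. Let each $D_t\subseteq[n]\times\{+,-\}$ use at most one sign per coordinate and carry nonnegative weights. Suppose $\mathbb P(J\subseteq D_\tau)\le\kappa^{|J|}$ for all $J$.*

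*Then $\tau$ can be coupled with independent variables $Y^j_i\in\{+,-,0\}$, $j\in[m]$, $i\in[n]$, taking each sign with probability $\nu$. Under this coupling, the expected weight of $\{(i,s)\in D_\tau:Y_i^j\ne s\}$, averaged over $j$, is at most $\varepsilon$ times the expected weight of $D_\tau$.*

**Lemma 4.** *For every $\varepsilon>0$ there is $m$ such that, whenever independent finite-valued $Y^1,\dots,Y^m$ are coupled with $\tau\sim\mu$,*

$$\frac1m\sum_j\mathbb E\,W\big(\boldsymbol a;\mathrm{Law}(\tau\mid Y^j)\big)\ge W(\boldsymbol a;\mu)-\varepsilon g(\boldsymbol a).$$

*Proof of Proposition 2.* Draw a sign $s_i$ with $\mathbb P(s_i=1\mid\xi_i)=(1+\xi_i)/2$. It is uniform, $\mathbb E[\xi_i\mid s_i]=\sigma_i^2s_i$, and $\sigma_i^2\ge p_0$. By Jensen's inequality and contraction, $\mathbb E\max_t\boldsymbol a_t\cdot\boldsymbol s\le W/p_0$.

Bednorz and Latała (2014) prove that $\boldsymbol a=\boldsymbol a^1+\boldsymbol a^2$, with $g(\boldsymbol a^1)$ and $\max_t\|\boldsymbol a_t^2\|_1$ both at most $C\,\mathbb E\max_t\boldsymbol a_t\cdot\boldsymbol s$. If $W=0$, all rows coincide and we take $\boldsymbol a'=\boldsymbol a$. Otherwise, rescale so that $CW/p_0=1$. It is enough to obtain error $C\varepsilon$ for $\varepsilon<1/2$.

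By (8) and the minimax theorem, it suffices to find, for each $\mu$, a matrix $\boldsymbol a'$ with $g(\boldsymbol a')$ bounded in terms of $\varepsilon,p_0$ and

$$W(\boldsymbol a';\mu)+\mathbb E\,S(\boldsymbol a-\boldsymbol a')_\tau\le W(\boldsymbol a;\mu)+C\varepsilon.\tag{9}$$

The left side of (9), minimized over such $\boldsymbol a'$, is concave in $\mu$, and the right side is continuous. We may therefore assume that $\mu$ is rational with full support.

*Step 1: choosing the split.* The function

$$\psi(\eta)=\min_{\boldsymbol y}\{\eta\,g(\boldsymbol y;\mu)+\mathbb E\|\boldsymbol a^2_\tau-\boldsymbol y_\tau\|_1\}$$

is nondecreasing and takes values in $[0,1]$. Take a sequence $1=\eta_0>\eta_1>\cdots$ that decreases as fast as required below. Among its first $\lceil1/\varepsilon\rceil$ steps, some consecutive pair $\eta>\eta'$ has $\psi(\eta)-\psi(\eta')\le\varepsilon$.

Let $\boldsymbol y$ attain $\psi(\eta)$, and put $\boldsymbol z=\boldsymbol a^2-\boldsymbol y$. Then $g(\boldsymbol y;\mu)\le1/\eta$ and $\mathbb E\|\boldsymbol z_\tau\|_1\le1$. By minimax duality, $\psi(\eta')=\mathbb E\,\boldsymbol a^2_\tau\cdot\boldsymbol u_\tau$, where $\|\boldsymbol u_t\|_\infty\le1$ and $\boldsymbol u_\tau=\eta'\,\mathbb E[\boldsymbol Z\mid\tau]$ for some coupling. If $\eta'\le\varepsilon\eta$, then

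$$\mathbb E\,\boldsymbol z_\tau\cdot\boldsymbol u_\tau\ge\psi(\eta')-\eta'/\eta\ge\mathbb E\|\boldsymbol z_\tau\|_1-2\varepsilon.$$

Let $D_t$ consist of the pairs $(i,\operatorname{sign}z_{ti})$ with $u_{ti}\operatorname{sign}z_{ti}\ge1/2$, weighted by $|z_{ti}|$. These sets carry all but $4\varepsilon$ of $\mathbb E\|\boldsymbol z_\tau\|_1$. Jensen's inequality and the Gaussian Chernoff bound give

$$\mathbb P(J\subseteq D_\tau)\le\exp(-|J|/(8\eta'^2)).\tag{10}$$

*Step 2: bounding the width.* Take optimal intercepts $\boldsymbol\beta$ in (8) for $g(\boldsymbol y;\mu)$, normalized by $\mathbb E\max(\boldsymbol\beta+\boldsymbol y\boldsymbol Z)=0$. Then $\boldsymbol\beta\le\boldsymbol 0$ and $\mathbb E(-\beta_\tau)\le1/\eta$.

Keep the indices with $-\beta_t\le1/(\varepsilon\eta)$ and $\|\boldsymbol z_t\|_1\le1/\varepsilon$. They have probability at least $1-2\varepsilon$. Their rows $\boldsymbol y_t$ have Gaussian width at most $1/(\varepsilon\eta)$ and norms at most $1+1/\varepsilon$.

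For the other indices, reset $\boldsymbol y_t=\boldsymbol 0$, $\boldsymbol z_t=\boldsymbol a^2_t$, and $D_t=\emptyset$. Now $\boldsymbol a'=\boldsymbol a^1+\boldsymbol y$ satisfies $g(\boldsymbol a')\le L_\eta:=4/(\varepsilon\eta)$. We have $\boldsymbol z=\boldsymbol a-\boldsymbol a'$, and the expected weight of $\boldsymbol z_\tau$ outside $D_\tau$ is at most $6\varepsilon$.

*Step 3: building a coupling.* Choose $m$ from Lemma 4 with accuracy $\varepsilon/L_\eta$. Choose $\nu\le p_0/2$ with $L_\eta/\sqrt{\ln(1/\nu)}\le\varepsilon$. Require $\eta'$ to be small enough that (10) permits Lemma 3. These choices depend only on $\varepsilon,p_0,\eta$, so they define the sequence in Step 1 in advance.

Obtain $Y^1,\dots,Y^m$ from Lemma 3, and let $Y$ be a uniformly chosen one. By Lemma 4, there is a copy $\boldsymbol\xi^0$ of $\boldsymbol\xi$, independent of $Y$, with $\mathbb E\,\boldsymbol a'_\tau\cdot\boldsymbol\xi^0\ge W(\boldsymbol a';\mu)-\varepsilon$.

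Set $\xi_i$ to its largest value if $Y_i=+$ and to its smallest if $Y_i=-$. If $Y_i=0$, draw it from the residual law that gives $\xi_i$ the correct marginal, maximally coupled with $\xi_i^0$. Use independent randomness for different $i$. Then $\boldsymbol\xi$ has the correct law.

The differences $\xi_i^0-\xi_i$ are independent, centered, bounded by $2$, and nonzero with probability at most $4\nu$. They are therefore subgaussian with constant $C/\sqrt{\ln(1/\nu)}$. By the majorizing measure theorem, $\mathbb E\max_t\boldsymbol a_t'\cdot(\boldsymbol\xi^0-\boldsymbol\xi)\le C\varepsilon$.

Finally, $z_{\tau i}\xi_i$ equals its term in $S(\boldsymbol z)_\tau$ outside a set of coordinates of expected weight at most $7\varepsilon$. Hence $\mathbb E\,\boldsymbol z_\tau\cdot\boldsymbol\xi\ge\mathbb E\,S(\boldsymbol z)_\tau-14\varepsilon$. Adding these estimates proves (9). □

*Proof of Theorem 1.* Replace each Gaussian by a normalized sum of $m$ signs, with $m$ a perfect square. The Wasserstein central limit theorem gives couplings with mean error $C/\sqrt m$ per coordinate. After subtracting a common row, this changes $F$ by at most $Cng(\boldsymbol a)/\sqrt m$. The expanded matrix has the same width $g$.

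Taking $m=O(n^2/\varepsilon'^2)$, Proposition 1 gives an LP value $\Phi^Z$ within $\varepsilon'g$ of the Gaussian $F$. With accuracy $1/2$, it also gives an LP value $\hat g=2\Phi^Z(\cdot,\boldsymbol 0)$ satisfying $g\le\hat g\le3g$.

In case 1, take $U=\Phi^Z+\varepsilon'\hat g$. In case 2, take

$$U=\min_{\boldsymbol a'}\{\Phi(\boldsymbol a',\boldsymbol b+S(\boldsymbol a-\boldsymbol a'))+\varepsilon'\hat g(\boldsymbol a')\},$$

where $\Phi$ has accuracy $\varepsilon'$. This is an LP because $\Phi$ is nondecreasing in $\boldsymbol b$ and $S$ is convex and piecewise linear. Propositions 1 and 2 give $F\le U\le F+(\varepsilon+4\varepsilon'L)W$.

In case 3, take $U=\Phi+C\varepsilon'\big(\hat g(\boldsymbol a\operatorname{diag}\hat{\boldsymbol\sigma})+B\lceil\ln T\rceil\big)$, with rational $\hat\sigma_i\in[\sigma_i,2\sigma_i]$, and use (4). In each case, choose $\varepsilon'$ small and rescale $\varepsilon$. □

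## 6. Scheduling EV Charging

In the uncapacitated model of Chen, He, and Zhou (2024), the numbers $z_v$ of customers of each type are independent Poisson variables with rates $\lambda_v$. A menu $\boldsymbol x$ lies in a polytope, with per-period charging quantities $0\le x_{v,t}\le B_0$. With $d\ge0$ and $e_t\ge0$, its cost is

$$\pi(\boldsymbol x)=d\,\mathbb E\max_t\sum_vx_{v,t}z_v+\sum_{t,v}e_tx_{v,t}\lambda_v.$$

Let $\boldsymbol x^*$ be optimal, with expected peak $\Lambda$. Put $g^*=\mathbb E\max_t\sum_vx^*_{v,t}\sqrt{\lambda_v}Z_v$.

**Theorem 2.** *For fixed $\varepsilon$, a deterministic algorithm running in time polynomial in the input length, $T$, and $\sum_v\lambda_v$ finds a menu with*

$$\pi(\hat{\boldsymbol x})\le\pi(\boldsymbol x^*)+\varepsilon d\,(g^*+B_0\ln T).$$

*If $\Lambda\ge B_0\ln T/\kappa_0$, then $\pi(\hat{\boldsymbol x})\le\big(1+\varepsilon(\sqrt{2\kappa_0}+\kappa_0)\big)\pi(\boldsymbol x^*)$.*

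*Proof.* Replace $z_v$ by a sum of $m$ Bernoulli variables with mean $\lambda_v/m$, rounded down to a multiple of $1/q$. The two can be coupled with mean error at most $\lambda_v^2/m+m/q$, and centering at most doubles this error. Polynomially large $m$ and $q$ therefore change the expected peak by at most $\varepsilon B_0$, for every menu.

Apply case 3 of Theorem 1 with $b_t=\sum_vx_{v,t}\lambda_v$. The variances have not increased, so $g_\sigma\le g^*$ at $\boldsymbol x^*$. Rescaling $\varepsilon$ gives the first claim. The second follows from $g^*\le\sqrt{2B_0\Lambda\ln T}$ and $\pi(\boldsymbol x^*)\ge d\Lambda$. □

The condition can be checked in advance, because $\Lambda$ is at least the expected load averaged over periods, which does not depend on the menu. The daily calibration of Chen, He, and Zhou (2024, §7.1) satisfies it with $\kappa_0=1.6$.

## 7. Conclusions and Future Work

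We have shown that an expected peak of independent uncertainties admits a deterministic polynomial-size LP approximation of any fixed accuracy, on the error scales of Theorem 1. This includes two-stage linear programs with fixed recourse, uncertain right-hand sides, and a bounded dual feasible set whose vertices are listed explicitly.

Three limitations remain. First, our exponents are far too large for computation. Second, for variables with rare extreme values, including Poisson variables, we do not prove an error bound of $\varepsilon W$. Theorem 2 is a PTAS only when $\kappa_0$ is bounded. Third, a finite number of chargers makes the admitted arrivals dependent, and our results do not cover that model.

## Appendix: Proofs

*Proof of (5).* By the majorizing measure theorem, $\boldsymbol a_t=\boldsymbol a_{\rm root}+\sum_k\boldsymbol\Delta_k(t)$ along nested partitions, with $\sum_k2^{k/2}\|\boldsymbol\Delta_k(t)\|_2\le Cg$. Form $\boldsymbol a^\circ$ by clipping the coordinates of $\boldsymbol\Delta_k(t)$ at $\pm K2^{-k/2}\|\boldsymbol\Delta_k(t)\|_2$. This removes $\ell_1$ mass at most $2^{k/2}\|\boldsymbol\Delta_k(t)\|_2/K$ from each increment.

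The clipped partial sums form sets $\mathcal N_k$ of at most $2^{2^k}$ points. They satisfy

$$\sum_k2^{k/2}d_2(\boldsymbol a^\circ_t,\mathcal N_k)\le Cg,\qquad\sum_k2^kd_\infty(\boldsymbol a^\circ_t,\mathcal N_k)\le CKg.$$

The suprema of these sums bound $\gamma_2$ and $\gamma_1$ up to universal constants (Talagrand 2021, Chapter 2). □

To prove Lemma 1, we need two further lemmas. Until the end of that proof, constants may depend on parameters already chosen, but never on the dimensions. Write $\operatorname{lse}(\boldsymbol x)=\ln\sum_te^{x_t}$.

**Lemma 5.** *For all $L,\eta>0$ there are $s,C$ with the following property. Let $\boldsymbol X_j,\tilde{\boldsymbol X}_j$, $j\in[M]$, be independent centered vectors with entries in $[-L,L]$. Put*

$$v_j(t)=\mathbb EX_{jt}^2+\mathbb E\tilde X_{jt}^2,\qquad\Delta_j(t_1,\dots,t_m)=\mathbb E\prod_l\tilde X_{jt_l}-\mathbb E\prod_lX_{jt_l}.$$

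*Suppose $\sum_jv_j(t)\le N_1$ for all $t$. Suppose also that $|\sum_j\Delta_j|\le D$ and $\sum_j\Delta_j^2\le D$ for all tuples with $2\le m\le s$, allowing repetitions. Then for all $\boldsymbol b$ and $0<|\alpha|\le1$,*

$$\Big|R_\alpha\big(\operatorname{lse}(\boldsymbol b+\textstyle\sum_j\tilde{\boldsymbol X}_j)\big)-R_\alpha\big(\operatorname{lse}(\boldsymbol b+\sum_j\boldsymbol X_j)\big)\Big|\le\eta N_1+CD.$$

*Proof.* Independently for each $j$, let $\boldsymbol X'_j$ be $\tilde{\boldsymbol X}_j$ with probability $\vartheta$ and $\boldsymbol X_j$ otherwise. Let $\mathcal Z=\sum_t\exp(b_t+\sum_jX'_{jt})$. Let $\langle\cdot\rangle$ average over independent indices drawn in proportion to these summands. Define $\mathcal Z_j$ and $\langle\cdot\rangle_j$ by omitting $\boldsymbol X'_j$. Then

$$\frac d{d\vartheta}\frac{\ln\mathbb E\mathcal Z^\alpha}\alpha=\sum_j\frac{\mathbb E\,\mathcal Z_j^\alpha\,(\Psi_j(\tilde{\boldsymbol X}_j)-\Psi_j(\boldsymbol X_j))}{\mathbb E\mathcal Z^\alpha},\qquad\Psi_j(\boldsymbol y)=\frac{\langle e^y\rangle_j^\alpha-1}\alpha.$$

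Write $e^y-1=y+y^2f_1(y)$ and $u=\langle e^y-1\rangle_j$. Then $\Psi_j=u+u^2f_2(\alpha,u)$, where

$$f_2(\alpha,u)=(\alpha-1)\int_0^1(1-x)(1+xu)^{\alpha-2}\,dx.$$

Approximate $f_1$ and $f_2$ uniformly by polynomials, the latter on a compact neighborhood of the range of $u$. Since $u^2\le C\langle y^2\rangle_j$, for any $\eta_1>0$ this gives

$$|\Psi_j(\boldsymbol y)-\langle y\rangle_j-\langle Q\rangle_j|\le\eta_1\langle y^2\rangle_j.$$

Here $Q$ is a polynomial in $y_{t_1},\dots,y_{t_s}$ whose monomials have degrees between $2$ and $s$. Its degree and coefficients are bounded in terms of $L,\eta_1$, and it is the same for all $j$.

The linear term has mean zero. Each monomial contributes a multiple of $\mathbb E\mathcal Z_j^\alpha\langle\Delta_j\rangle_j$. For a function of $m$ indices,

$$\mathcal Z^\alpha\langle\Delta_j\rangle=\mathcal Z_j^\alpha\langle\Delta_j\,\Xi\rangle_j,\qquad\Xi=\langle e^{X_j'}\rangle_j^{\alpha-m}\prod_le^{X'_{jt_l}}.$$

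We have $|\Xi-1|\le C(\sum_l|X'_{jt_l}|+\langle|X'_j|\rangle_j)$. Cauchy–Schwarz and the independence of $\boldsymbol X_j'$ from the other vectors give, for any $\eta_2>0$,

$$\big|\mathbb E\mathcal Z^\alpha\langle\Delta_j\rangle-\mathbb E\mathcal Z_j^\alpha\langle\Delta_j\rangle_j\big|\le\mathbb E\mathcal Z_j^\alpha\big(\eta_2\langle v_j\rangle_j+C_{\eta_2}\langle\Delta_j^2\rangle_j\big).$$

For a nonnegative function $f$ of $m$ indices, $\mathcal Z_j^\alpha\langle f\rangle_j\le e^{(2m+1)L}\mathcal Z^\alpha\langle f\rangle$. All terms can now be summed over $j$ inside the single average $\langle\cdot\rangle$, where the hypotheses apply. Choosing $\eta_1$ and then $\eta_2$ small bounds the derivative by $\eta N_1+CD$ in absolute value. Integrate over $\vartheta\in[0,1]$. □

**Lemma 6.** *Let $|f_j|\le L$ and $\lambda\le e^{-2L}/2$. The stationary walk $(\Omega_j)$ on the pools satisfies*

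$$\ln\mathbb E\exp\sum_jf_j(\Omega_j)\le\sum_j(\mathbb Ef_j+C_L\mathbb Ef_j^2).$$

*Proof.* Put $\phi_j=e^{f_j}/\mathbb Ee^{f_j}$ and $s_j^2=\operatorname{Var}\phi_j$. Let $\Pi$ be the transition operator, $y_0=1$, and $y_j=\phi_j\Pi y_{j-1}$. The mean $m_j$ and standard deviation $d_j$ of $y_j$ satisfy

$$m_j\le m_{j-1}+s_jd_{j-1},\qquad d_j\le s_jm_{j-1}+d_{j-1}/2.$$

The matrix of this recursion has norm at most $1+2s_j^2$. Hence $\mathbb E\prod_j\phi_j(\Omega_j)=m_M\le\prod_j(1+2s_j^2)$. Finally, $s_j^2\le C_L\mathbb Ef_j^2$ and $\ln\mathbb Ee^{f_j}\le\mathbb Ef_j+C_L\mathbb Ef_j^2$. □

*Proof of Lemma 1.* Assume $\delta\le1$ and put $\theta=10/\delta$. We choose the remaining constants in the order $V,K,s,u,\lambda,P,K',r$.

Let $Y_{jt}=\sum_{h(i)=j}y_{ti}\xi_i$, with variance $v_{jt}$. Let $\tilde Y_{jt}$ be the corresponding sum generated by a seed, before centering. For a uniform seed, mixed moments up to order $r$ agree. We repeatedly use the following bound for a sum $Y$ of independent centered terms bounded by $1$, with variance $v$:

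$$\mathbb E\cosh(xY)\le\exp(ve^x)\qquad(x\ge0).\tag{11}$$

In particular, $\mathbb E\cosh(xY)-1\le C_{x,V}\,v$ when $v\le V$.

*Step 1: clipping.* Take $V,K\ge1$. Define $\chi_{jt}(y)=K\sin(y/K)$ if $v_{jt}\le V$, and $\chi_{jt}=0$ otherwise. Put $O_{jt}(y)=y-\chi_{jt}(y)$. For fixed $G$, define

$$I_t=\sum_j\ln\mathbb Ee^{\theta|O_{jt}(Y_{jt})|},$$

and define $\tilde I_t$ likewise with the seeds of $G$. We claim that $\mathbb E_GI_t\le N$ and $\mathbb E_G\tilde I_t\le N$.

If $v_{jt}\le V$, then $|O(y)|\le\min\{2|y|,y^2/(2K)\}$. The inequality $x^2e^{2|x|}\le2(\cosh3x-1)$ gives

$$e^{\theta|O(y)|}-1\le(\cosh3\theta y-1)/K.$$

By (11), such a block contributes at most $C_{3\theta,V}v_{jt}/K$ to $I_t$. Any other block contributes at most $\ln2+e^\theta v_{jt}$.

For $\tilde I_t$, separate the pool values with $|y|>K'$. Each increases the logarithm by at most $2\theta y^2/K'$, so together they add at most $2\theta Pv_{jt}/K'$ on average.

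For the other values, take $r$ so large that the degree-$r$ Taylor polynomial of $\cosh x-1$ is at least half of that function on $|x|\le3\theta K'$. Jensen's inequality, moment matching, and (11) then give the preceding two bounds, with the first doubled and $\ln2$ replaced by $\ln4$.

Pairwise independence of $h$ gives $\mathbb E\sum_jv_{jt}^2\le N+N^2/M\le2N$. Thus $\mathbb E\sum_jv_{jt}\mathbf 1\{v_{jt}>V\}\le2N/V$. Both expectations in the claim are therefore at most

$$N\Big(\frac{2(2+e^\theta)}V+\frac{2C_{3\theta,V}}K+\frac{2\theta P}{K'}\Big).$$

Choosing $V$, $K$, and later $K'$ large proves the claim.

Let $X_{jt}$ be $\chi_{jt}(Y_{jt})$ minus its mean. Let $\tilde X_{jt}$ be $\chi_{jt}(\tilde Y_{jt})$ minus its mean within $G$. Since $\sum_j\mathbb E|O_{jt}|\le I_t/\theta$, the variable

$$\Theta=\max_t\Big(\Big|\boldsymbol y_t\cdot\boldsymbol\xi-\sum_jX_{jt}\Big|-\frac{2I_t+N}\theta\Big)$$

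satisfies $\mathbb Ee^{\theta\Theta}\le2^Ne^{-N}\le1$. The same holds for $\boldsymbol\xi^G$, with $\tilde X$ and $\tilde I$. By (2), each of these two replacements costs the displayed offset and doubles the parameter $\alpha$. The two offsets have total mean at most $6N/\theta$.

*Step 2: comparing the clipped sums.* Apply Lemma 5 to $\theta\boldsymbol X_j$ and $\theta\tilde{\boldsymbol X}_j$, with $L=2\theta K$ and $\eta=\theta^{-2}$. This fixes $s$. Let $D_G$ be the largest value of $|\sum_j\Delta_j|$ or $\sum_j\Delta_j^2$ over tuples of length $2$ to $s$, computed for $\boldsymbol X_j,\tilde{\boldsymbol X}_j$. We may take $N_1=\theta^2(2N+D_G)$.

Since $0\le\theta^{-1}\operatorname{lse}(\theta\boldsymbol x)-\max(\boldsymbol x)\le N/\theta$, the two clipped maxima differ under $R_{\pm2\alpha}$ by at most $3N/\theta+C'D_G$, for all intercepts. It remains to arrange $\mathbb E_GD_G\le N/(C'\theta)$.

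*Step 3: matching moments.* Condition on $h$, and fix a tuple and a block $j$. If some $v_{jt_l}>V$, then $\Delta_j=0$. Otherwise put $v=\sum_lv_{jt_l}\le sV$.

For each nonempty subtuple, compare the true mean of $\prod_l\chi_{jt_l}$ with its pool average. The pool average has variance at most $K^{2s}v/P$.

To bound its bias, expand the product of sines into exponentials $e^{\mathrm iY'}$, where $Y'=K^{-1}\sum_l\pm Y_{jt_l}$. The variable $Y'/s$ is a sum of independent centered terms bounded by $1$, with variance at most $v$. Moment matching and Taylor's theorem bound the bias of each exponential by

$$2\,\mathbb E(Y')^r/r!\le2^{1-r}(\mathbb E\cosh2Y'-1)\le C2^{-r}v.$$

A centered mixed moment is a fixed polynomial in these bounded raw moments. A second-order expansion of that polynomial gives

$$|\mathbb E\Delta_j|+\mathbb E\Delta_j^2\le C(P^{-1}+2^{-r})\,v.$$

The values of $v$ sum to at most $sN$ over the blocks. Also, $|\Delta_j|$ is bounded in terms of $K$ and $s$.

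Fix $u$ large, and choose $\lambda$ so that Lemma 6 applies to $f_j=\pm u\Delta_j$ and $f_j=u\Delta_j^2$. For $P$ and $r$ large, each choice satisfies $\mathbb E\exp\sum_jf_j\le e^N$. There are at most $e^{2sN}$ tuples, so $\mathbb E_GD_G\le(2s+3)N/u$. This is small enough for a suitable $u$.

Let $\boldsymbol e^G$ be the sum of the errors in Steps 1 and 2. Its mean is at most $10N/\theta=\delta N$ in each coordinate. □

*Proof of Lemma 2.* Index the children by $t$, and put

$$Q_t=\sum_iy_{ti}^2(\xi_i^2+\sigma_i^2),\qquad H_u=\max(\boldsymbol b+\boldsymbol y\boldsymbol\xi-8u\boldsymbol Q).$$

We first show that $R_u(H_u)$ is nonincreasing for $|u|\le1/16$. Let $t^*$ be a maximizer. Resampling $\xi_i$ as $\xi_i'$ decreases $H_u$ by at most $2|y_{t^*i}||\xi_i-\xi_i'|\le4$.

The symmetrized modified logarithmic Sobolev inequality (Boucheron, Lugosi, and Massart 2013, Theorem 6.15) implies

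$$\operatorname{Ent}(e^{uH})\le u^2\sum_i\mathbb E\big[e^{uH}\Delta_i^2e^{|u|\Delta_i}\big],$$

where $\Delta_i$ is the positive part of this decrease. Hence $\operatorname{Ent}(e^{uH_u})\le8u^2\,\mathbb E[e^{uH_u}Q_{t^*}]$. Outside finitely many points,

$$\frac d{du}R_u(H_u)=\frac{\operatorname{Ent}(e^{uH_u})-8u^2\,\mathbb E[e^{uH_u}Q_{t^*}]}{u^2\,\mathbb Ee^{uH_u}}\le0.$$

Next we bound $\boldsymbol Q$. Write $Q_t=2\|\boldsymbol y_t\|_\sigma^2+\sum_iy_{ti}^2(\xi_i^2-\sigma_i^2)$. Telescope the last sum along the vectors $(\boldsymbol a_{A_l}-\boldsymbol a_A)/\rho_A$, whose entries are bounded by $1$.

The step from level $l$ to level $l+1$ equals $2(\rho_{A_l}/\rho_A)Y$. Here $Y$ is a sum of independent centered terms bounded by $1$, with variance at most $2^l$, so $\mathbb Ee^Y\le e^{2^l}$. There are at most $4^{2^l}$ such variables.

Let $\Theta_l$ be the maximum of $(Y-4\cdot2^l)_+$ over them, and put $\Theta=\sum_l\Theta_l$. Then $\mathbb Ee^{\Theta_l}\le1+(4/e^3)^{2^l}$. There are at most $p$ levels, so convexity gives $\mathbb Ee^{\Theta/p}\le1+1/p$. Moreover, $Q_t\le10c_t+2\Theta$.

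Take $u=2\alpha$. Since $16u^2p\le1$, we have $R_u(16u\Theta)\le16u$. By (2),

$$R_\alpha(\max(\boldsymbol b-80u\boldsymbol c+\boldsymbol y\boldsymbol\xi))\le R_u(H_u)+16u\le\mathbb EH_0+16u.$$

As $c_t\ge1$, this proves the left inequality. The right inequality follows in the same way from $R_{-u}(H_{-u})\ge\mathbb EH_0$. □

*Proof of Lemma 3.* A family of sets is *$\kappa$-small* if there is a collection $\mathcal J$, with $\sum_{J\in\mathcal J}\kappa^{|J|}\le1/2$, such that every member of the family contains some $J\in\mathcal J$.

We use the following form of the theorem of Pham (2025). For each $\varepsilon$ there are $L,c>0$ with this property. Suppose a family is not $\kappa$-small and each member carries nonnegative weights summing to one. Include each ground element independently with probability $\nu\ge L\kappa$. Then, with probability at least $c$, the random set contains at least $1-\varepsilon$ of the weight of some member.

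Give $[m]\times D_t$ the weights of $D_t$ divided by $m$. Let $\bar w$ be the expected total weight, which we may assume positive. These sets satisfy the hypothesis of the lemma with $\kappa^{1/m}$ in place of $\kappa$.

Draw uniformly a sequence $(t_1,\dots,t_N)$ in which each $t$ appears $N\mu_t$ times. Take the disjoint union of the corresponding sets, which has total weight $N\bar w$. Since $N^k/(N(N-1)\cdots(N-k+1))\le e^k$, this union contains any given $J$ with probability at most $(e\kappa^{1/m})^{|J|}$. The family of unions is therefore not $e\kappa^{1/m}$-small, and Pham's theorem applies when $Le\kappa^{1/m}\le\nu$.

For a subset $\mathcal W$ of $[m]\times[n]\times\{+,-\}$, let $w_t(\mathcal W)$ be the weight it captures from $[m]\times D_t$. Fix any $\boldsymbol\beta$, and put $f(\mathcal W)=\max_t(\beta_t+w_t(\mathcal W))$. With probability at least $c$, the average of $f$ over $N$ independent random sets of density $\nu$ is at least $\mu\cdot\boldsymbol\beta+(1-\varepsilon)\bar w$. The law of large numbers gives the same lower bound for $\mathbb Ef$.

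Each $t$ uses only one sign at a given $(j,i)$. With the other coordinates fixed, it follows that

$$f(\text{both signs})\le f(+)+f(-)-f(\text{neither}).$$

Replacing the two independent inclusions by the single variable $Y_i^j$ therefore does not decrease $\mathbb Ef$. Make this replacement at every coordinate and apply the duality (8). □

*Proof of Lemma 4.* By (5), it suffices to obtain error $\varepsilon\Gamma$. Use the notation from the proof of Proposition 1 with $\boldsymbol X=\boldsymbol\xi$, and take $m=p2^p$. Let $(\tau,\boldsymbol\xi)$ attain $W(\boldsymbol a;\mu)$.

By (8), we must bound from below the average of $F(\boldsymbol b)-b_\tau$, where $\boldsymbol b$ may depend on $(j,Y^j)$. Compute the values $m_A$ from $\boldsymbol b-\boldsymbol{\mathcal E}$. Then (7) gives

$$F(\boldsymbol b)-b_\tau\ge\sum_{A\ni\tau}(m_A-m_{A'})-\mathcal E_\tau,\tag{12}$$

where $A'$ is the child of $A$ containing $\tau$.

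Fix $A$ with $\mu(A)>0$ and condition on $\tau\in A$. Resample $\boldsymbol\xi$ from its conditional law given $A'$, conditionally independently of the $Y^j$. This preserves the mean of $(\boldsymbol a_{A'}-\boldsymbol a_A)\cdot\boldsymbol\xi$.

Apply the entropy inequality to (6), conditionally on $Y^j$. The conditional law of $\boldsymbol\xi$ has average relative entropy at most $\ln(1/\mu(A))+I(A';Y^j)$ with respect to its original law. Here the mutual information is computed given $\tau\in A$. Thus

$$\mathbb E\big[m_{A'}-m_A+(\boldsymbol a_{A'}-\boldsymbol a_A)\cdot\boldsymbol\xi-e_{A'}\,\big|\,A\big]\le\frac{\rho_A}\alpha\Big(\ln\frac1{\mu(A)}+I(A';Y^j)\Big).\tag{13}$$

The unconditional law of $(Y^1,\dots,Y^m)$ is a product, and relative entropy with respect to a product is superadditive. Hence

$$\sum_jI(A';Y^j)\le\mathbb E\Big[\ln\frac1{\mu(A')}\,\Big|\,A\Big]\le\ln\frac1{\mu(A)}+2^{k+p}.$$

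Averaged over $j$, the right side of (13) is therefore at most $(\rho_A/\alpha)\big(2\ln(1/\mu(A))+2^k/p\big)$.

The logarithm vanishes at the root. At an interior level $k$, the inequality $\ln x\le2^{k+1}+xe^{-2^{k+1}}$ gives

$$\sum_{A\in\mathcal A_k}\mu(A)\rho_A\ln\frac1{\mu(A)}\le2^{k+1}\,\mathbb E\rho_{A_k(\tau)}+2^{-k}\Gamma.$$

Multiply (13) by $\mu(A)$, sum over cells, and average over $j$ and $\varsigma$. The increments sum to $W(\boldsymbol a;\mu)$. All errors, including $\mathcal E_\tau$ in (12), total at most $C(\alpha+1/(p\alpha))\Gamma\le Cp^{-1/3}\Gamma$. Taking $p$ large completes the proof. □
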